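# Polynomial Decision Thresholds in Relational Logistic Regression: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational logistic regression defines the probability of a Boolean child from weighted counts of formulae over its parents. Kazemi et al. (2014) proved that, with positive conjunctive formulae alone, it represents exactly the decision thresholds that are polynomials in such counts. In this paper we give a shorter proof of their theorem. We first show that a single chain of equalities converts any term of such a polynomial into positive conjunctive weighted formulae. This replaces their induction on negations, their induction on degree, and their passage from one parent to several. Then we give the converse. Finally, we obtain the positive disjunctive and XOR forms from the same equalities by a change of variables.

## Introduction

A relational probabilistic model is written down before its populations are known, so one set of weights has to serve for all population sizes. How its predictions can vary with these sizes depends on the representation (Poole et al. 2014). For relational logistic regression (RLR), the answer is the main theorem of Kazemi et al. (2014, Propositions 6 and 7): positive conjunctive RLR represents every decision threshold that is a polynomial in the numbers of tuples satisfying Boolean formulae of the parents, and no other. Weitkämper (2025) restates both directions when studying scaled weights. We know of no earlier proof shorter than the original one.

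The original proof builds the representation in three stages:

- **Negations.** Formulae are reduced to conjunctions of literals. An induction then removes the negations one at a time, adjusting the sets of logical variables at each step (their Proposition 3).
- **One parent.** A second induction, with a case distinction, builds powers of the numbers of *True* and *False* individuals. Population sizes are added in a separate step (their Proposition 5).
- **Several parents.** That construction is extended from one parent to arbitrary formulae, and the results are combined and passed through the first stage (their Proposition 6).

In this paper, we prove the general case directly, with no intermediate proposition. We put a whole term of the polynomial under one summation sign and multiply out what is inside. The monomials that appear are the required weighted formulae. The algebraic facts involved are classical, and we credit them after the proof. Our contribution is the shorter argument.

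We work under the assumptions of the original theorem. The child is Boolean and may have logical variables. The parents are categorical, and may be of any number and arity and range over any number of populations.

## Background

### Relational Models

A **population** is a finite, possibly empty, set of individuals. Each **logical variable** $y$ ranges over a population, whose size is $|y|$. A **parametrized random variable (PRV)** is a functor with a finite range, applied to logical variables and constants. Throughout, we fix a Boolean PRV $Q(x)$, where $x$ is a set of logical variables, together with its parent PRVs.

An **atom** is a statement $R(t)=v$, where $v$ is in the range of $R$, and $R(t)$ comes from a parent by a substitution that respects populations and leaves $x$ unchanged. For Boolean $R$, only $R(t)=\mathit{True}$ counts as an atom. We write it as $R(t)$, and we write $R(t)=\mathit{False}$ as $\neg R(t)$.

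A **formula** is built from atoms and *True* using $\neg$ and $\wedge$. The other connectives are abbreviations. A **positive conjunction** is a conjunction of atoms, the empty one being *True*. In arithmetic expressions a formula stands for 1 if it holds and for 0 otherwise, so that

$$\mathit{True}=1,\qquad \neg F=1-F,\qquad F\wedge G=F\,G. \tag{1}$$

### Relational Logistic Regression

**Definition 1.** Let $F$ be a formula, and let $L$ be a finite set of logical variables, disjoint from $x$, such that all logical variables of $F$ lie in $L\cup x$. The **count** $\sum_L F$ is the sum of $F$ over all assignments of individuals to $L$. A **count polynomial** is a polynomial in counts, with real coefficients.

Different logical variables may receive the same individual, and $L$ may contain logical variables that do not occur in $F$. The empty set has one assignment. Population sizes are counts, since $|y|=\sum_{\{y\}}\mathit{True}$. So are $n_T=\sum_{\{y\}}R(y)$ and $n_F=\sum_{\{y\}}\neg R(y)$ for a Boolean parent $R(y)$.

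A count has a value once we choose the populations, an assignment $\Pi$ of values to the ground parents, and an assignment $X$ of individuals to $x$. Equalities between expressions are meant to hold for all such choices.

**Definition 2** (Kazemi et al. 2014). A **weighted parent formula (WPF)** is a triple $\langle L,F,w\rangle$, with $L$ and $F$ as in Definition 1 and $w$ real. An **RLR** is a finite set of WPFs. It defines

$$P(q(X)\mid\Pi)=\text{sigmoid}\Big(\sum_{\langle L,F,w\rangle} w\sum_L F\Big), \tag{2}$$

where $q(X)$ means $Q(X)=\mathit{True}$ and $\text{sigmoid}(s)=1/(1+e^{-s})$. The RLR is **positive conjunctive** if all its formulae are positive conjunctions.

We call the argument of the sigmoid the **score**. Pooling the WPFs of two RLRs adds their scores, where WPFs with the same $L$ and $F$ are merged by adding their weights. The probability in Eq. (2) is above, at or below $0.5$ according as the score is positive, zero or negative. An RLR with score $p$ therefore represents the **decision threshold** given by $p$.

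## Polynomial Decision Thresholds

The following example contains the whole method.

**Example 1.** Let $Q(x)$ have parents $\mathit{Friend}(y,x)$ and $\mathit{Kind}(y)$. Suppose the score should be the number of kind friends of $x$ times the number of unkind friends of $x$. Using a new logical variable $y'$ for the second count, this product is

$$\sum_{\{y,y'\}}\mathit{Friend}(y,x)\,\mathit{Kind}(y)\,\mathit{Friend}(y',x)\,\big(1-\mathit{Kind}(y')\big).$$

Opening the bracket gives two monomials, and hence two WPFs:

$$\langle\{y,y'\},\ \mathit{Friend}(y,x)\wedge\mathit{Kind}(y)\wedge\mathit{Friend}(y',x),\ 1\rangle$$

$$\langle\{y,y'\},\ \mathit{Friend}(y,x)\wedge\mathit{Kind}(y)\wedge\mathit{Friend}(y',x)\wedge\mathit{Kind}(y'),\ -1\rangle.$$

**Proposition 1.** *Every count polynomial is the score of a positive conjunctive RLR. In particular, positive conjunctive RLR represents every decision threshold given by a count polynomial.*

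*Proof.* Scores add, so it suffices to treat one term $w\prod_{i=1}^d\sum_{L_i}F_i$, with powers written as repeated factors. Give each factor its own fresh summation variables, so that $L_1,\dots,L_d$ are disjoint, and let $L$ be their union. By Eq. (1), $wF_1\cdots F_d$ is a polynomial in atoms. Write it as $\sum_j w_jC_j$, where each $C_j$ is a product of atoms, that is, a positive conjunction. Since $F_i$ mentions no variable of $L$ outside $L_i$, the distributive law gives

$$w\prod_{i=1}^d\sum_{L_i}F_i\;=\;\sum_L wF_1\cdots F_d\;=\;\sum_j w_j\sum_L C_j. \tag{3}$$

The right side is the score of the WPFs $\langle L,C_j,w_j\rangle$. □

The renaming leaves $x$ untouched, so these WPFs are permitted by Definition 2. They depend only on the polynomial, so the same RLR works for all populations, including empty ones. A constant term is the case $d=0$, which gives $\langle\{\},\mathit{True},w\rangle$. This proves Proposition 6 of Kazemi et al. (2014), and their Proposition 5 is the case of one parent.

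**Example 2.** Let $Q$ have one Boolean parent $R(y)$, let $n=|y|$, and consider the term $n\,n_F^2$. With $L=\{y,y',y''\}$, it equals $\sum_L(1-R(y'))(1-R(y''))$. The WPFs are

$$\langle L,\mathit{True},1\rangle,\quad\langle L,R(y'),-1\rangle,\quad\langle L,R(y''),-1\rangle,\quad\langle L,R(y')\wedge R(y''),1\rangle.$$

Their score is $n^3-2n^2n_T+n\,n_T^2=n(n-n_T)^2$, as required.

Example 2 shows why the original stages are not needed. A population size is one more factor and a power is a repeated factor, so neither needs its own construction. The set $L$ is fixed before anything is expanded, so it needs no adjustment when an atom drops out of a monomial. The number of parents plays no role.

The converse, which is Proposition 7 of Kazemi et al. (2014), completes the theorem:

**Proposition 2.** *The score of every RLR is a count polynomial. In particular, every decision threshold represented by a positive conjunctive RLR is given by a count polynomial.*

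*Proof.* The score in Eq. (2) is a linear combination of counts. □

As in the original statement, the counts here are counts of formulae. They cannot in general be replaced by the numbers of *True* and *False* individuals of each parent separately.

**Example 3.** Take the score $\sum_{\{y\}}\big(R(y)\wedge S(y)\big)-0.5$ on the population $\{A_1,A_2\}$. Let $R$ hold only for $A_1$, and let $S$ hold for exactly one individual. The score is $0.5$ if that individual is $A_1$ and $-0.5$ if it is $A_2$. In both cases each parent has one *True* and one *False* individual.

Both facts behind Eq. (3) are well known. Reading formulae as polynomials through Eq. (1) goes back to Boole (1854). The product rule for counts over disjoint sets of variables is standard for homomorphism counts (Lovász 2012) and for answers to conjunctive queries (Chen and Mengel 2017). Dvořák (2010) uses the same kind of algebra to translate formulae of counting logic into linear combinations of homomorphism counts. The inductive steps of Kazemi et al. (2014) are instances of these two facts, applied to one literal or one factor at a time, and the use of fresh logical variables to obtain powers in RLR is theirs.

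## Canonical Forms for RLR

The last equality in Eq. (3) does not depend on the $C_j$ being conjunctions. Other ways of expanding the summand therefore give other canonical forms. Call an RLR **positive disjunctive** if each of its formulae is *True* or a disjunction of atoms, and **positive XOR** if each is *True* or an exclusive-or ($\oplus$) of atoms.

**Proposition 3.** *Unrestricted, positive conjunctive, positive disjunctive and positive XOR RLRs all define the same conditional probabilities, namely the sigmoids of count polynomials.*

*Proof.* By Propositions 1 and 2, it remains to represent each count polynomial in the last two forms. A polynomial in atoms $B$ is also a polynomial in the quantities $1-B$, and also a polynomial in the quantities $1-2B$. The non-constant monomials in these quantities are

$$\prod_{i=1}^k(1-B_i)=1-(B_1\vee\dots\vee B_k),$$

$$\prod_{i=1}^k(1-2B_i)=1-2\,(B_1\oplus\dots\oplus B_k).$$

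In the proof of Proposition 1 we may therefore take every $C_j$ to be *True* or a disjunction of atoms. Equally, we may take every $C_j$ to be *True* or an exclusive-or of atoms. Eq. (3) is unchanged. □

This gives Propositions 3 and 4 of Kazemi et al. (2014), as well as the XOR form that they mention without proof. As they observe, the three forms are related to the non-relational parametrizations studied by Buchman et al. (2012).

## Conclusion

The conditional probabilities defined by positive conjunctive RLR are exactly the sigmoids of count polynomials. In this paper, we derived this theorem from the definitions by one computation, Eq. (3). The removal of negations and the single-parent case, which were steps towards the theorem in the original proof, are now special cases of it. The proof also tells a modeller how to obtain the WPFs for a desired threshold: give each factor its own logical variables, multiply out, and write down one WPF per monomial.
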